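\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Alg}{\mathcal A}
\newcommand{\Astar}{\mathcal A^*}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cZ}{\mathcal Z}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Pfam}{\mathfrak P_{\lambda,n,v}}

\title{Statistical Limits of Data Selection:\\ A Short Proof with Binary Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How can a training set contain an accurate subset that no algorithm is able to find?
Inane, Haghifam, Dziugaite and Mitliagkas (2026) proved that this can happen whenever the
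validation set is at most a constant times larger than the training set. Their proof rests on
parity constraints on graphs of large girth, an entropy argument and a percolation analysis.
We give a short proof of their theorem from a different construction, using only polynomial
interpolation and Hoeffding's inequality. The proof needs just two labels, and it makes the error
of the best subset exponentially small. A variant gives the separation for every compression
fraction below one.
\end{abstract}

\section{Introduction}

A data selection algorithm, or \emph{selector}, receives $n$ training examples and passes $m<n$ of
them to a learner. It may also consult $v$ validation examples. We would like it to do almost as
well as an \emph{oracle}, which picks the $m$ examples with full knowledge of the data distribution.

Several works show that well-chosen subsets can be very good. \citet{hanneke} prove in a range of
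settings that empirical risk minimizers lose little when trained on a small subset.
\citet{ma} show that a teacher who knows the target can even beat the full sample by discarding
examples, and \citet{barak} extend this to many more estimation problems. These results concern the
existence of good subsets. \citet{inane} show that existence does not suffice. Building on the
long-tail model of \citet{feldman}, they construct problems on which one learner is accurate both
on the full sample and on the oracle's subset, while every selector, paired with any learner, has
worst-case risk $\Omega(n/(n+v))$.

Theirs is the only proof of this separation that we know. It places the labels in the cycle space
of a cubic graph of logarithmic girth and proceeds through eight lemmas. The lower bound is a
Fano-type entropy argument. The upper bounds control the components formed by unobserved edges,
extract a local certificate for each label, and use the Efron--Stein inequality to fit the
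certificates into the budget. Much of this work is needed because the full sample and the oracle's
subset succeed through the same certificates. We give each its own mechanism, and each then takes
a few lines to analyze.

\subsection*{CONTRIBUTIONS}
\begin{itemize}[leftmargin=4mm]
\item \textbf{A short proof of the full theorem.} Theorem~\ref{thm:main} implies Theorem~2.1 of
\citet{inane}, including its constants. The proof consists of one counting lemma and one short
argument for each of the three inequalities. It uses no result from their paper.
\item \textbf{Two labels and any compression fraction.} The original theorem uses more than
$2^{24}$ labels, and ours needs two. \citet{inane} also announce the separation for all compression
fractions $\lambda\in(0,1)$ in their introduction, but state and prove it for $\lambda<1/3$.
Proposition~\ref{prop:all} covers the whole range.
\end{itemize}

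\section{Statistical Limits of Selection with Binary Labels}

We consider classification with labels in $[K]$ and $0$--$1$ loss. Let $S=(Z_1,\dots,Z_n)\sim P^n$
and $V\sim P^v$ be independent, and write $S_I=(Z_i)_{i\in I}$. A learner $\Alg_m$ maps $m$
examples to a classifier. A selector $\Pi$ maps $(S,V)$ to a set $\widehat I_m\subseteq[n]$ of size
$m$. Each may use its own internal randomness. We write $R_P$ for the population risk, averaged
over the learner's randomness, and $R_P^\star$ for the Bayes risk. The oracle's subset $I_m^\star$
minimizes $R_P(\Alg_m(S_I))$ over all $I\subseteq[n]$ of size $m$.

\begin{theorem}\label{thm:main}
For each $\lambda\in(0,\frac13)$ there is an $n_\lambda$ such that the following holds for all
integers $n\ge n_\lambda$, $v\ge0$ and $K\ge2$, with $m=\lfloor\lambda n\rfloor$. There are a
finite family $\Pfam$ of distributions with deterministic labels in $[K]$, so that $R_P^\star=0$,
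and an explicit deterministic learner $\Astar$ with two properties.
\begin{enumerate}[label=(\roman*)]
\item For every learner $\Alg_m$ and selector $\Pi$, some $P\in\Pfam$ satisfies
\begin{equation}\label{eq:lower}
\E\bigl[\underbrace{R_P(\Alg_m(S_{I_m^\star}))-R_P^\star}_{\text{compression error}}\bigr]
+\E\bigl[\underbrace{R_P(\Alg_m(S_{\widehat I_m}))-R_P(\Alg_m(S_{I_m^\star}))}_{\text{selection error}}\bigr]
\ \ge\ \frac{\lambda}{800}\cdot\frac{n}{n+v}.
\end{equation}
\item For every $P\in\Pfam$, with $I_m^\star$ the oracle's subset for $\Astar$,
\begin{align}
\frac{n+v}{n}\,\E\bigl[R_P(\Astar(S))-R_P^\star\bigr]&\le e^{-n/18},\label{eq:full}\\
\frac{n+v}{n}\,\E\bigl[R_P(\Astar(S_{I_m^\star}))-R_P^\star\bigr]&\le e^{-n/18}.\label{eq:oracle}
\end{align}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:proof} contains the complete proof. We note two consequences.

\smallskip
\textbf{The original theorem follows}: Put $\gamma=\frac13-\lambda$. Theorem~2.1 of \citet{inane}
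is the statement above for $K=2^{\lceil8/\gamma\rceil}$, with $\lambda\gamma^2/264$ in place of
$\lambda/800$ and $C_\lambda/\log n$ in place of $e^{-n/18}$. It follows with $C_\lambda=18$,
because $\lambda\gamma^2/264<\lambda/2376$ and $e^{-n/18}\le18/n\le18/\log n$.

\smallskip
\textbf{Knowing the labels does not help}: In our proof the hard labeling function depends on the
learner alone. Hence \eqref{eq:lower} holds even for selectors that are told this function.

\begin{remark}[sources of the ideas]
From \citet{inane} we keep the idea of $\Theta(n)$ rare groups with one hidden choice each, and of
averaging over that choice in a group missed by $(S,V)$. Spreading a message over the values of a
polynomial is due to \citet{reed} and \citet{shamir}; \citet{baroz} use it for a lower bound in a
different learning model. Our counting lemma is the standard covering argument, familiar from
lower bounds for random access codes \citep{ambainis}. \citet{ma} describe subset selection as a
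coding problem, and \citet{inane} note in their lower bound that the choice of indices can carry
information. The code our oracle uses is the rejection sampling of steganography \citep{hopper}.
\end{remark}

\begin{proof}[Proof overview of Theorem~\ref{thm:main}]
The target is a string $\theta$ of $n^2$ bits, read as a polynomial of degree less than $n$ over
$\F_{2^n}$. Every input displays the value of this polynomial at a random point, along with a fair
coin. There are $m$ rare groups, each of probability $1/(2(n+v))$. Inputs of group $j$ ask for the
bit of $\theta$ at a hidden address $h_j$. All other inputs have label $0$.

The full sample determines $\theta$ by interpolation. The oracle needs to convey only the $m$ bits
$\theta_{h_1},\dots,\theta_{h_m}$, and it keeps $m$ examples whose coins spell them out. A
selector misses each address with probability at least $1/2$, so it must prepare the learner for
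a uniformly random one. But $m$ examples can be written down in about $2nm<\frac23n^2$ bits,
which is too few to approximate every $\theta$.
\end{proof}

Retuning the parameters removes the restriction $\lambda<1/3$ (Appendix~\ref{app:all}). The
original theorem does not need this extension.

\begin{proposition}\label{prop:all}
For every $\lambda\in(0,1)$ there is a $c_\lambda>0$ such that Theorem~\ref{thm:main} holds with
$c_\lambda$ in place of $\lambda/800$ and $1/n$ in place of $e^{-n/18}$.
\end{proposition}

\section{Discussion and Limitations}

The separation comes down to a difference in message length: the oracle knows which $m$ bits will
be tested, and the selector does not. The construction of \citet{inane} has two features, not
asserted in their theorem, that ours gives up. Its inputs have $O(\log n)$ bits, whereas ours have
$\Theta(n)$. Also, once a subset determines a label, their learner predicts that label correctly
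from every larger subset. Our $\Astar$ ignores the order of its sample, but adding one example to
the oracle's subset can garble the message. In machine teaching this would count as collusion
\citep{goldman}. It would be interesting to find an equally short proof with a learner that is
robust to added examples.

\appendix

\section{Notation}

We rename two of the $K$ labels $0$ and $1$; learners remain free to predict the others. We assume
that $n$ exceeds a threshold depending only on $\lambda$. In particular, $\lambda n\ge1$, so
$m\ge\lambda n/2$. We use the inequality of \citet{hoeffding} in the following form. If
$L_1,\dots,L_r\in[0,1]$ are independent and each has mean at least $\frac12$, then for every $t>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\Bigl(\frac1r\sum_{i=1}^rL_i\le\frac12-t\Bigr)\le e^{-2t^2r}.
\end{equation}

\section{Proof of the Separation}\label{app:proof}

\subsection{Lower bound}

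\subsubsection{Data distribution}

Let $\F$ be the field with $2^n$ elements, identified with $\{0,1\}^n$, and put
\[
N:=n^2,\qquad p:=\frac1{2(n+v)}.
\]
Cut a string $\theta\in\{0,1\}^N$ into $n$ blocks of $n$ bits, and let $f_\theta$ be the polynomial
over $\F$ of degree less than $n$ with these blocks as coefficients.

The family $\Pfam$ has one member $P_{\theta,h}$ for each $\theta\in\{0,1\}^N$ and $h\in[N]^m$. We
set $\theta_0:=0$ and $h_0:=0$. To sample from $P_{\theta,h}$, draw independently
\begin{itemize}[nosep]
\item a uniform \emph{point} $a\in\F$;
\item a uniform \emph{coin} $c\in\{0,1\}$;
\item a \emph{group} $j$, equal to each of $1,\dots,m$ with probability $p$, and to $0$ otherwise.
\end{itemize}
Form the \emph{header} $w:=(a,f_\theta(a),c,j)$, whose law does not depend on $h$, and output
\[
X=(w,h_j),\qquad Y=\theta_{h_j}.
\]
We call the last entry of $X$ its \emph{address}. An input with address $u$ has label $\theta_u$,
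so labels are deterministic. For all $\theta$ and $h$, the examples lie in the set
\[
\cZ:=\F\times\F\times\{0,1\}\times\{0,\dots,m\}\times\{0,\dots,N\}\times\{0,1\},
\qquad |\cZ|=4^{n+1}(m+1)(N+1).
\]

\subsubsection{Main argument}

There are so few samples of size $m$ that some string is far from everything the learner can
produce.

\begin{lemma}[Counting lemma]\label{lem:count}
For every learner $\Alg_m$ there is a $\theta\in\{0,1\}^N$ such that, for every $s\in\cZ^m$ and
every $w\in\F\times\F\times\{0,1\}\times\{0,\dots,m\}$,
\begin{equation}\label{eq:far}
\frac1N\sum_{u=1}^N\Pr\bigl(\Alg_m(s)(w,u)\ne\theta_u\bigr)\ \ge\ \frac1{100},
\end{equation}
where the probability is over the learner's randomness.
\end{lemma}

\begin{proof}
Fix $(s,w)$ and draw $\theta$ uniformly. The $u$-th summand of \eqref{eq:far} is a function of
$\theta_u$ alone, so the summands are independent. Each has mean at least $\frac12$, because a
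prediction cannot equal both $0$ and $1$. By \eqref{eq:hoeffding} with $t=0.49$, inequality
\eqref{eq:far} fails with probability at most $e^{-0.48n^2}$. Since $m\le n/3$ and
$\frac13\ln4<0.463$, the number of pairs $(s,w)$ is at most
\[
|\cZ|^{m+1}\le\exp\bigl(\tfrac13n^2\ln4+O(n\log n)\bigr)\le e^{0.47n^2}.
\]
By a union bound, some $\theta$ satisfies \eqref{eq:far} for all pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $\theta$ from Lemma~\ref{lem:count} and draw $h$ uniformly from $[N]^m$. Independently of $h$,
draw $n+v+1$ headers. Together with $h$, they define $S$, $V$ and a test example from
$P_{\theta,h}$. Let $w$ be the test header and $j$ its group. Let $U$ be the event that $j\ne0$
and no example of $(S,V)$ has group $j$. This event depends only on the headers, and
\[
\Pr(U)=mp\,(1-p)^{n+v}\ge mp\,\bigl(1-(n+v)p\bigr)=\frac{m}{4(n+v)}.
\]
Condition on any headers for which $U$ holds, on the selector's randomness, and on all coordinates
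of $h$ except $h_j$. This fixes $S$ and $V$, and hence the selected sample
$s=S_{\widehat I_m}\in\cZ^m$. The test address $h_j$ is still uniform on $[N]$. So by
\eqref{eq:far}, the learner errs on the test example with conditional probability at least
$1/100$. Therefore
\[
\E_h\,\E\bigl[R_{P_{\theta,h}}(\Alg_m(S_{\widehat I_m}))\bigr]
\ \ge\ \frac{\Pr(U)}{100}\ \ge\ \frac{m}{400(n+v)}\ \ge\ \frac{\lambda}{800}\cdot\frac n{n+v}.
\]
Some $h$ attains at least the average. This proves \eqref{eq:lower}, whose left side telescopes to
$\E[R_P(\Alg_m(S_{\widehat I_m}))]$.
\end{proof}

\subsection{Upper bound}

The learner $\Astar$ treats its sample as follows.
\begin{itemize}[leftmargin=4mm]
\item If the sample consists of $n$ examples with distinct points, it finds the unique
$\widehat\theta$ such that $f_{\widehat\theta}$ takes the displayed values at these points. It
predicts $\widehat\theta_u$ on inputs with address $u$, where $\widehat\theta_0:=0$.
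\item Otherwise, it sorts the examples lexicographically, points first, and lists their coins
$c_1,c_2,\dots$ in this order, padded with zeros. It predicts $c_j$ on inputs of group $j$, where
$c_0:=0$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix $P=P_{\theta,h}$. The learner is always correct on group $0$, so its risk never exceeds
$mp\le\frac12\cdot\frac n{n+v}$. It thus suffices to show that each of the risks in
\eqref{eq:full} and \eqref{eq:oracle} is zero except with probability $2e^{-n/18}$.

The $n$ points of $S$ are distinct except with probability $\binom n22^{-n}\le e^{-n/18}$. When
they are distinct, interpolation gives $\widehat\theta=\theta$, and $\Astar(S)$ has zero risk. This
proves \eqref{eq:full}.

For \eqref{eq:oracle}, condition on any $n$ distinct points. They determine the sorted order of
$S$, and the coins in this order are independent and fair. Let $y_j:=\theta_{h_j}$ for $j\le m$
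and $y_j:=0$ for $j>m$. Scan $S$ in sorted order. If $r$ examples have been kept so far, keep the
next one exactly when its coin equals $y_{r+1}$. Each example is kept with probability $\frac12$
given the past, so the number kept is $\mathrm{Binomial}(n,\frac12)$. By \eqref{eq:hoeffding} with
$t=\frac16$, this number exceeds $n/3\ge m$ except with probability $e^{-n/18}$. In that case, let
$I$ index the first $m$ examples kept. Their sorted coins are $y_1,\dots,y_m$, and $m<n$, so
$\Astar(S_I)$ predicts the correct label $\theta_{h_j}$ on every group $j$. Hence
$R_P(\Astar(S_{I_m^\star}))\le R_P(\Astar(S_I))=0$.
\end{proof}

\section{Proof for Every Compression Fraction}\label{app:all}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Make two changes to the construction. Draw the points from a fixed subset of $\F$ of size $n^3$,
and restrict the first coordinate of $\cZ$ and of the headers to this subset. Use
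$k:=\min\{m,\lfloor(n-m)/2\rfloor\}=\Omega_\lambda(n)$ rare groups in place of $m$.

For the lower bound, the number of pairs $(s,w)$ is now at most
$|\cZ|^{m+1}\le2^{\lambda n^2+O(n\log n)}$. Since $\lambda<1$, we can choose $\tau\in(0,1)$ and
then $\varepsilon>0$, depending only on $\lambda$, such that
$\rho:=\tau^{-\varepsilon}(1+\tau)/2<2^{-\lambda}$. Let $L_u$ be the $u$-th summand of
\eqref{eq:far} for a uniform $\theta$. Convexity gives $\tau^{L_u}\le1-(1-\tau)L_u$, so
$\E\,\tau^{L_u}\le(1+\tau)/2$. By Markov's inequality and independence,
\[
\Pr\Bigl(\sum_{u=1}^N L_u\le\varepsilon N\Bigr)
\le\tau^{-\varepsilon N}\prod_{u=1}^N\E\,\tau^{L_u}\le\rho^{n^2}.
\]
A union bound gives Lemma~\ref{lem:count} with $\varepsilon$ in place of $1/100$. The proof of
Theorem~\ref{thm:main}(i), now with $\Pr(U)\ge k/(4(n+v))$, yields the lower bound
$\varepsilon k/(4(n+v))\ge c_\lambda n/(n+v)$.

For the upper bounds, the risk of $\Astar$ never exceeds $kp\le n/(n+v)$. The points are distinct
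except with probability $1/(2n)$, and then $\Astar(S)$ has zero risk. Given distinct points, run
the scan on the first $3k$ sorted examples only. By \eqref{eq:hoeffding}, it keeps at least $k$ of
them except with probability $e^{-k/6}\le1/(2n)$. Take the first $k$ examples kept and add the
last $m-k$ examples of the sorted sample. These come after the first $3k$, because
$3k+(m-k)\le n$. The resulting subset has size $m$ and its sorted coins begin with
$\theta_{h_1},\dots,\theta_{h_k}$, so $\Astar$ has zero risk when trained on it.
\end{proof}

\end{document}
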